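\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}[remark]{Corollary}

\title{A short stability proof for an exact active sensing strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biswas, Sontag, and Cowan proposed an active sensing controller for a normalized mass-damper that measures its velocity and the rate of change of a quadratic stimulus. They proved that the linearization about the target orbit is stable, and then that it is exponentially stable, when a gain parameter satisfies $0<\delta\le\frac23(\sqrt7-2)\approx0.43$. We obtain both conclusions in a few lines from one scalar differential inequality. The proof covers the larger range $0<\delta<4/3$ and gives the explicit decay rate $\delta(4-3\delta)/(8+8\delta)$. On the same range, the periodic solution of the nonlinear system is locally exponentially stable.
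\end{abstract}

\section{Introduction}

A receptor that responds only to change tells a motionless animal nothing about its position in a static scene. Movement restores the signal, and weakly electric fish, for example, swim back and forth while they track a refuge \cite{stamper}. In a simple model of this situation, position is unobservable in the linearization at rest \cite{kunapareddy}. Biswas, Sontag, and Cowan \cite{bsc} showed that output feedback cannot make a rest position of this model asymptotically stable. For a quadratic scene and measured velocity, they designed a controller that stabilizes a periodic motion instead.

Their main result concerns the linearization about that motion, a periodic system with one parameter $\delta$. Theorem~1 of \cite{bsc} asserts Lyapunov stability for
\[
0<\delta\le\delta^\dagger:=\tfrac23(\sqrt7-2)\approx0.43.
\]
The proof takes a constant quadratic form with a free parameter, estimates the trace and the determinant of the matrix of its derivative, compares the two resulting conditions, and optimizes the parameter. Barbalat's lemma and a sampling argument then give asymptotic stability, and Floquet theory gives exponential stability. The closest later work we know is by Mordad \textit{et al.} \cite[Corollary~1]{mordad}, who allow general damping and frequency. They keep the trace, determinant, and optimization steps, with a sharper estimate that reaches $(\sqrt5-1)/2\approx0.62$ in the present setting. They obtain decay by integrating the least eigenvalue of the dissipation matrix over a period.

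Both proofs spend their effort on making a quadratic form nonincreasing at every instant. Here we drop that requirement. After recalling the system (Section~\ref{sec:system}), we exhibit a sum of two squares whose growth rate is bounded by a trigonometric polynomial with negative mean. This proves exponential stability directly for $0<\delta<4/3$ (Section~\ref{sec:linear}), and local stability of the nonlinear system follows (Section~\ref{sec:nonlinear}). The ingredients are classical: Liouville's removal of the damping term \cite{magnus}, an energy estimate of the kind used by Levinson \cite{levinson}, and the averaging of a periodic growth rate, as in \cite{zhou,vrabel}. Our contribution is a choice of energy that reduces this particular problem to a short calculation. No result of these works is assumed.

\section{System definition and active sensing controller}\label{sec:system}

The model of \cite{bsc} has position $x$, velocity $z$, and unit mass and damping. Its outputs are the rate of change of the stimulus $x^2/2$ and the velocity:
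\begin{equation}\label{eq:plant}
\dot x=z,\qquad \dot z=-z+u,\qquad y_1=xz,\qquad y_2=z.
\end{equation}
For an amplitude $a>0$ and a gain $k>0$, the controller is
\begin{equation}\label{eq:control}
u=a\cos t-a\sin t-k\big(y_1y_2-a^3\sin t\cos^2t\big).
\end{equation}
The closed loop, with state $\xi=(x,z)^\top$, has the periodic solution $\xi^*(t)=(a\sin t,\,a\cos t)^\top$. Linearizing in the error $\tilde\xi=\xi-\xi^*$ gives
\begin{equation}\label{eq:LTV}
\dot{\tilde\xi}=A(t)\tilde\xi,\qquad
A(t)=\begin{bmatrix}0&1\\-\delta\cos^2t&-1-\delta\sin2t\end{bmatrix},\qquad \delta:=ka^2.
\end{equation}
From now on, $x$ and $z$ denote the components of the error $\tilde\xi$.

\section{Exponential stability of the linearized system}\label{sec:linear}

\begin{theorem}\label{thm:main}
Let $0<\delta<4/3$. There is a constant $C$ such that every solution of \eqref{eq:LTV} satisfies
\[
|\tilde\xi(t)|\le Ce^{-\mu(t-t_0)}|\tilde\xi(t_0)|\quad\text{for all }t\ge t_0,
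\qquad\text{where }\ \mu:=\frac{\delta(4-3\delta)}{8(1+\delta)}>0.
\]
In particular, for $0<\delta\le\delta^\dagger$ the origin is Lyapunov stable, asymptotically stable, and exponentially stable.
\end{theorem}

\begin{proof}
Let $b=1+\delta\sin2t$ be the damping coefficient and $m=1+\delta$ its maximum. Put
\[
w=2z+bx,\qquad V=m^2x^2+w^2.
\]
Since $\dot b=2\delta(\cos^2t-\sin^2t)$, equation \eqref{eq:LTV} gives $\dot w=-bz-2\delta x\sin^2t$. Substituting $z=(w-bx)/2$ here and in $\dot x=z$, we find
\[
\dot V=-bV+\big(m^2+b^2-4\delta\sin^2t\big)\,xw.
\]
The bracket is nonnegative because $m^2\ge4\delta$, and $xw\le V/(2m)$. Hence
\begin{equation}\label{eq:key}
\dot V\le r(t)V,\qquad r(t):=\frac{(m-b)^2-4\delta\sin^2t}{2m}.
\end{equation}
As $m-b=\delta(1-\sin2t)$, the periodic function $r$ has mean $(\frac32\delta^2-2\delta)/(2m)=-2\mu$. Thus $\int_{t_0}^tr$ differs from $-2\mu(t-t_0)$ by a bounded amount, and integrating \eqref{eq:key} gives $V(t)\le C_0e^{-2\mu(t-t_0)}V(t_0)$ for a constant $C_0$. Finally, the linear map $(x,z)\mapsto(mx,w)$ and its inverse have bounded coefficients, so $V$ lies between two positive constant multiples of $|\tilde\xi|^2$.
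\end{proof}

The following remarks are not needed for the proof.

\begin{remark}[Origin of $V$]
Liouville's substitution $v=x\exp(\frac12\int_0^tb)$ turns \eqref{eq:LTV} into the Hill equation $4\ddot v=(b^2-4\delta\sin^2t)v$. The function $V$ is the oscillator energy $m^2v^2+4\dot v^2$ multiplied by $\exp(-\int_0^tb)$. It can increase along solutions, since $r(0)>0$ and \eqref{eq:key} is an equality when $w=mx$.
\end{remark}

\begin{remark}[Convergence rate]\label{rem:rate}
The rate $\mu=\delta/2+O(\delta^2)$ is optimal to first order as $\delta\to0$. Write $A(t)=A_0+\delta A_1(t)$. The matrix $A_0$ has right and left null vectors $p=(1,0)^\top$ and $\ell=(1,1)$, with $\ell p=1$. The simple eigenvalue $1$ of the monodromy matrix at $\delta=0$ therefore perturbs to
\[
1+\delta\int_0^\pi\ell A_1(t)p\,dt+O(\delta^2)=1-\frac{\pi\delta}{2}+O(\delta^2).
\]
The corresponding solution decays at the rate $\delta/2+O(\delta^2)$.
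\end{remark}

\begin{remark}[Constant quadratic forms]
The method of \cite{bsc,mordad} cannot reach the range of Theorem~\ref{thm:main}. Suppose that $U=x^2+2\theta xz+\eta z^2$, with constant $\theta$ and $\eta$, is nonincreasing along all solutions of \eqref{eq:LTV}. At $t=\pi/2$ we have $\frac12\dot U=(1-\theta)xz+(\theta-\eta)z^2$, which forces $\theta=1$. Then, with $c=\cos t$ and $s=\sin t$,
\[
\tfrac12\dot U=-\delta\Big(cx+\big(\tfrac\eta2c+s\big)z\Big)^2-\Big(\eta-1-\delta\big(\tfrac\eta2c-s\big)^2\Big)z^2.
\]
Whenever $c\ne0$, we can take $z=1$ and choose $x$ to make the first square vanish. Taking the supremum over such $t$ gives $\delta(\eta^2/4+1)\le\eta-1$. For $\delta>0$, this has a real solution $\eta$ only if $\delta\le(\sqrt5-1)/2$.
\end{remark}

\section{Local stability of the nonlinear system}\label{sec:nonlinear}

The same inequality also handles the nonlinear terms near the orbit.

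\begin{corollary}
If $0<ka^2<4/3$, the solution $\xi^*$ of \eqref{eq:plant}--\eqref{eq:control} is locally exponentially stable, uniformly in the initial time, with any rate $\nu\in(0,\mu)$.
\end{corollary}

\begin{proof}
The exact error equation is \eqref{eq:LTV} with the term
\[
-k\big(2axz\cos t+az^2\sin t+xz^2\big)
\]
added to $\dot z$. Near the origin this term is $O(|\tilde\xi|^2)$, uniformly in $t$. Let $\phi$ be a primitive of $r+2\mu$, and set $W=e^{-\phi}V$. Since $\phi$ is periodic, $W$ lies between two positive constant multiples of $|\tilde\xi|^2$. By \eqref{eq:key}, there is a constant $L$ such that $\dot W\le-2\mu W+LW^{3/2}$ along the nonlinear system whenever $W\le1$. Choose $\varepsilon\in(0,1]$ with $L\sqrt\varepsilon\le2(\mu-\nu)$. Then $\dot W\le-2\nu W$ while $W\le\varepsilon$. A solution with $W(t_0)<\varepsilon$ therefore stays in this region and satisfies $W(t)\le e^{-2\nu(t-t_0)}W(t_0)$ for all $t\ge t_0$.
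\end{proof}

\section{Discussion}

Twice in each cycle, the reference velocity vanishes and the linearized feedback loses its dependence on position. At those instants $A(t)$ is singular, so no constant quadratic form has a negative definite derivative. This is why the earlier proofs must analyze a semidefinite matrix and then argue separately for decay. In \eqref{eq:key} these instants need no attention. Only the mean of $r$ matters, and it compares a stabilizing term of order $\delta$ with a loss of order $\delta^2$.

The calculation also applies to the linearized robot model of Mordad \textit{et al.} \cite{mordad}. After rescaling time, that model is \eqref{eq:LTV} with damping $b=\beta+\delta\sin2t$, where $\beta>0$ is the ratio of the damping constant to the forcing frequency. With $m=\beta+\delta/\beta$ we still have $m^2\ge4\delta$, and the numerator of $r$ has mean $\delta^2(\beta^{-2}+\frac12)-2\delta$. Exponential stability follows for $0<\delta<4\beta^2/(\beta^2+2)$. This improves their bound $(\sqrt{1+4\beta^2}-1)/2$ when $\beta\le4$, while their bound is the better one for large $\beta$.

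Biswas \textit{et al.} \cite{bsc} noted that their analysis gives no convergence rate, and they left a tighter bound on $\delta$ to future work. Theorem~\ref{thm:main} gives a rate that is optimal to first order for small $\delta$ (Remark~\ref{rem:rate}) and roughly triples their interval. Their numerical Floquet analysis indicates that stability persists up to $\delta\approx3.2$. The argument given here does not cover $\delta\ge4/3$ for \eqref{eq:LTV}.

\end{document}
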